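\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumitem,geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ball}{\mathbb B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
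\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}

\title{Min-max problems under local Lipschitz smoothness:\\ failure of backtracking, a convergent linesearch,\\ and the optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex-concave min-max problems and monotone inclusions whose forward operator is only locally Lipschitz continuous. We first show that backtracking can fail in Hilbert space. On a $C^\infty$ problem with a unique saddle point, the forward-reflected-backward and forward-backward-forward methods generate bounded sequences none of whose weak cluster points is a solution. We then propose a linesearch that reuses its last rejected trial. The resulting method converges weakly in every Hilbert space, provided that the operator is continuous and is Lipschitz near one solution. Its analysis rests on an inequality by which monotonicity carries smoothness near a solution to the rest of the space. Finally, we determine how much such smoothness is worth. If the gradient is $L$-Lipschitz within distance $r$ of a saddle point, with no bound elsewhere, and the initial distance is $R\geq4r$, then the deterministic dimension-free complexity of reaching duality gap $\varepsilon$ in an unconstrained problem is $\Theta\bigl(R^2/r^2+LR^3/(r\varepsilon)\bigr)$. The new linesearch attains this bound for composite and distributed problems, up to logarithmic terms that do not depend on $\varepsilon$.
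\end{abstract}

\paragraph{Keywords} min-max problems, monotone inclusions, local Lipschitz continuity, backtracking linesearch, weak convergence, oracle complexity
\paragraph{MSC2020} 47H05, 47J25, 65K15, 90C47, 90C60

\section{Introduction}

This paper is about first-order methods for the following \emph{min-max problem}.

\begin{problem}\label{p:mm}
Let $\X,\Y$ be real Hilbert spaces, let $f:\X\to(-\infty,+\infty]$ and $g:\Y\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $\phi:\X\times\Y\to\R$ be convex-concave and continuously differentiable. Find a saddle point of
\[
\min_{x\in\X}\max_{y\in\Y}\;\Psi(x,y):=f(x)+\phi(x,y)-g(y).
\]
\end{problem}

With $A:=\partial f\times\partial g$ and $B:=(\nabla_x\phi,-\nabla_y\phi)$, this is an instance of a \emph{monotone inclusion}.

\begin{problem}\label{p:mi}
Let $\Hi$ be a real Hilbert space, let $A:\Hi\setto\Hi$ be maximally monotone, and let $B:\Hi\to\Hi$ be monotone and continuous. Find $z\in\Hi$ such that $0\in(A+B)(z)$.
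\end{problem}

When $B$ is globally $L$-Lipschitz and a solution lies within distance $R$ of the initial point, $\Theta(LR^2/\varepsilon)$ evaluations of $B$ are necessary and sufficient to reach duality gap $\varepsilon$~\cite{Nem,OX}. When $B$ is only locally Lipschitz, it is standard to select stepsizes by backtracking. This was done by Khobotov~\cite{Kh} for the extragradient method, by Tseng~\cite{Ts} for forward-backward-forward splitting, and by Malitsky and Tam~\cite{MT} for forward-reflected-backward splitting. Recently, Atenas, Dao, Tam and Torregrosa-Bel\'en~\cite{ADTT} developed a primal-dual forward-reflected method with backtracking, applied it to distributed min-max problems, and proved an $\mathcal O(1/N)$ ergodic rate. Further stepsize rules for operators without a global Lipschitz constant appear in~\cite{MR,OTL,SK}.

The proofs in~\cite{MT,ADTT} take place in finite dimensions and use compactness: all trial points lie in a compact set, on which $B$ has a Lipschitz constant. In Hilbert space, compactness is replaced by an additional uniform continuity hypothesis~\cite{Ts,BD}. Either way, $B$ is controlled on a region containing the whole trajectory. The constant in the rate is a modulus over that region, which for the Poisson losses considered in~\cite{ADTT} can be exponential in $R$. Two questions result. Does backtracking converge under local Lipschitz continuity alone, without compactness? And can any method have a rate governed by a modulus that is truly local? We formalise the second question as follows.

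\begin{assumption}\label{a:loc}
There are a solution $z^*$ of Problem~\ref{p:mi}, constants $L,r>0$ and a bounded skew-adjoint linear operator $S$ such that $B-S$ is $L$-Lipschitz on the closed ball $\ball(z^*,r)$.
\end{assumption}

The operator $S$ only serves to account separately for linear couplings, and the reader may take $S=0$. The assumption holds whenever $B$ is locally Lipschitz and a solution exists.

For convex minimisation, it is classical that the rate of the normalised subgradient method depends only on the growth of the objective around a minimiser~\cite[Section~3.2]{Nes}; see also~\cite{Gr,GTD}. That argument measures progress by $\ip{B(z)}{z-z^*}$, which vanishes identically for a bilinear game, so it does not extend to min-max problems. Rates for monotone operators under generalised smoothness~\cite{CL} require a bound on the modulus at every point. To our knowledge, no $\mathcal O(1/N)$ rate for Problem~\ref{p:mm} was known in terms of the constants in Assumption~\ref{a:loc}.

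We answer both questions. The answer to the first is negative (Theorem~\ref{t:counter}): in infinite dimensions the linesearch methods of~\cite{Kh,Ts,MT,ADTT} can fail on an unconstrained $C^\infty$ problem. The failure occurs because rejected trials shrink the stepsize but never influence the iterate. We therefore propose a \emph{forward-reflected method with recycling linesearch} (FRRL), which adds a short step along the residual of the last rejected trial. It needs no extra operator evaluation and converges weakly under Assumption~\ref{a:loc} (Theorem~\ref{t:weak}).

The answer to the second question is positive, and the loss caused by locality is exactly a factor $R/r$. FRRL reaches gap
\[
\mathcal O\Bigl(\bigl(L\tfrac Rr+\|S\|\bigr)\frac{R^2}{N}\Bigr)
\]
after an initial phase of order $R^2/r^2$ iterations, up to logarithms, without knowing $L$, $r$ or $\|S\|$ (Corollary~\ref{c:rate}). For unconstrained problems we remove the logarithms and prove a matching lower bound (Theorem~\ref{t:opt}).

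The paper is arranged as follows. Section~\ref{s:not} fixes notation and Section~\ref{s:counter} contains the counterexample. Section~\ref{s:prop} proves the inequality behind all our positive results. FRRL is introduced and analysed in Section~\ref{s:alg}, and the optimal complexity is found in Section~\ref{s:opt}. Section~\ref{s:dist} treats the composite and distributed problems of~\cite{ADTT}, and Section~\ref{s:end} records what remains open.

\section{Notation and definitions}\label{s:not}

We write $\ball(z,r)$ for the closed ball with centre $z$ and radius $r$, $\rightharpoonup$ for weak convergence, and $t_+:=\max\{t,0\}$. The letter $C$ denotes absolute constants, and $c_0:=2^{-16}$. No attempt is made to optimise constants.

We use the following facts from~\cite{BC}. The \emph{resolvent} $J_{\tau A}:=(\Id+\tau A)^{-1}$ of a maximally monotone operator is nonexpansive, and $J_{\tau A}(w)$ converges strongly as $\tau\downarrow0$ for each $w$. In Problem~\ref{p:mi}, the sum $A+B$ is maximally monotone. \emph{Opial's lemma} states that $(w^k)$ converges weakly to a point of a nonempty set $Z$ if $\lim_k\|w^k-\xi\|$ exists for all $\xi\in Z$ and all weak cluster points lie in $Z$. For a convex $G$-Lipschitz function $h$, the \emph{Moreau envelope} $x\mapsto\min_{x'}\{h(x')+\|x'-x\|^2/(2\nu)\}$ with parameter $\nu>0$ is convex, has a $(1/\nu)$-Lipschitz gradient, and lies between $h-\nu G^2/2$ and $h$. The minimum is attained in $\ball(x,\nu G)$, and taking two successive envelopes adds their parameters.

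Given an initial point $z^0$ and a bound $R\geq\|z^0-z^*\|$, we measure accuracy in Problem~\ref{p:mm} by the \emph{restricted duality gap}
\[
\Gap(x,y):=\sup\bigl\{\Psi(x,y')-\Psi(x',y)\,:\,(x',y')\in(\dom f\times\dom g)\cap\ball(z^0,2R)\bigr\}.
\]
If $z=(x,y)$ and $v\in(A+B)(z)$, then $\Psi(x,y')-\Psi(x',y)\leq\ip{v}{z-(x',y')}$. Hence, for finitely many pairs $(z_j,v_j)\in\gra(A+B)$ and weights $\alpha_j\geq0$ with positive sum, convexity gives
\begin{equation}\label{e:gap}
\Gap\Bigl(\frac{\sum_j\alpha_jz_j}{\sum_j\alpha_j}\Bigr)\leq\frac{1}{\sum_j\alpha_j}\,\sup_{\xi\in\ball(z^0,2R)}\sum_j\alpha_j\ip{v_j}{z_j-\xi}.
\end{equation}

\section{A smooth problem on which backtracking fails}\label{s:counter}

Let $f=g=0$. Starting from $w^0=z^0$, consider the iteration
\begin{equation}\label{e:scheme}
z^{k+1}(\tau):=w^k-\tau B(q^k),\qquad z^{k+1}:=z^{k+1}(\tau_k),\qquad w^{k+1}:=w^k-\tau_kB(z^{k+1}).
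\end{equation}
The choice $q^k:=w^k$ gives the extragradient method, which here coincides with Tseng's method. The choice $q^k:=z^k$ gives
\[
z^{k+1}=z^k-\tau_kB(z^k)-\tau_{k-1}\bigl(B(z^k)-B(z^{k-1})\bigr),\qquad z^{-1}=z^0,
\]
the forward-reflected-backward method. This is also \cite[Algorithm~1]{ADTT} with $K=0$, and \cite[Algorithm~2]{ADTT} when all agents have the same function and initial point.

Fix $\bar\tau>0$, $\alpha\in(0,1)$ and $\sigma>0$. By \emph{backtracking} we mean any rule that descends the grid $\{\bar\tau\alpha^j:j\geq0\}$ from a value at least $\tau_{k-1}$, where $\tau_{-1}:=\bar\tau$, and takes as $\tau_k$ the first $\tau$ with
\begin{equation}\label{e:oldtest}
\tau\|B(z^{k+1}(\tau))-B(q^k)\|\leq\sigma\|z^{k+1}(\tau)-q^k\|.
\end{equation}
This covers restarting from $\bar\tau$, from $\tau_{k-1}$, and from $\min\{\bar\tau,\tau_{k-1}/\alpha\}$.

\begin{theorem}\label{t:counter}
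Fix $\bar\tau,\alpha,\sigma$ and either choice of $q^k$. There are a separable Hilbert space $\X$, a self-adjoint operator $\Omega$ with $\|\Omega\|=1$, a convex $C^\infty$ function $\Phi:\X\to[0,\infty)$ vanishing on $\ball(0,1/2)$, and a point $z^0\in\X\times\X$ of norm $R=2$, such that
\[
\phi(x,y):=\Phi(x)+\ip{\Omega x}{y}
\]
has the unique saddle point $0$, and iteration~\eqref{e:scheme} with backtracking behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item The sequences $(z^k)$ and $(w^k)$ are bounded and do not converge weakly, and none of their weak cluster points is a saddle point.
\item For some $c>0$ and all large $N$, the average $\bar z^N:=\sum_{k<N}\tau_kz^{k+1}/\sum_{k<N}\tau_k$ satisfies $\Gap(\bar z^N)\geq c/\log N$.
\end{enumerate}
\end{theorem}

We prescribe stepsizes too small to damp a rotation, and enforce them by steep walls that only rejected trials meet. The normals of the walls tend weakly to zero, so only finitely many walls are active near any point. This last device is familiar from examples of continuous convex functions that are unbounded on bounded sets~\cite{BFV}.

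\begin{proof}
Let $\X:=\mathbb C\times L^2([0,1];\mathbb C)$ with the real part of the usual inner product. Let $\Omega$ be multiplication by $\omega$, where $\omega$ is the variable on $[0,1]$ and $\omega:=1$ on the factor $\mathbb C$. Put $T(x,y):=(\Omega y,-\Omega x)$, so that $B(x,y)=T(x,y)+(\nabla\Phi(x),0)$. For $\zeta\in\X$ write $[\zeta]:=(\zeta,i\zeta)$. Then $T[\zeta]=[i\omega\zeta]$. We take $z^0:=[1]$.

\emph{Step 1: an orbit of the linear part.} Let $\tau_0<\bar\tau$ be a small grid value. We shall require it to be sufficiently small finitely many times, depending only on $\alpha$ and $\sigma$. Let $(\tau_k)$ consist of consecutive \emph{phases} $m=0,1,\ldots$, where phase $m$ repeats the value $\tau_0\alpha^m$ exactly $\lceil1/(\tau_0\alpha^m)\rceil$ times. The stepsizes of a phase sum to a number in $[1,2]$. Thus $t_k:=\sum_{l<k}\tau_l$ tends to infinity, $t_k=\mathcal O(\log k)$, and $\sum_k\tau_k^2\leq2\tau_0/(1-\alpha)$.

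Run~\eqref{e:scheme} with these stepsizes and with $T$ in place of $B$. The iterates are $[z_k],[w_k],[q_k]$, where $z_0=w_0=1$ and, pointwise in $\omega$,
\[
z_{k+1}(\tau)=w_k-i\omega\tau q_k,\qquad w_{k+1}=w_k-i\epsilon_kz_{k+1},\qquad\epsilon_k:=\omega\tau_k.
\]
From here to the end of Step~2, implied constants depend only on $\alpha$. We claim that
\begin{equation}\label{e:q}
|q_k-w_k|\leq6\alpha^{-2}\epsilon_k^2|w_k|\leq\epsilon_k|w_k|.
\end{equation}
This is clear if $k=0$ or $q_k=w_k$. If it holds at $k$, then $|z_{k+1}-q_k|\leq3\epsilon_k|w_k|$ and $|w_{k+1}|\geq|w_k|/2$. Hence $|z_{k+1}-w_{k+1}|=\epsilon_k|z_{k+1}-q_k|\leq6\epsilon_k^2|w_{k+1}|$, and~\eqref{e:q} follows at $k+1$ because $\epsilon_k\leq\epsilon_{k+1}/\alpha$. By~\eqref{e:q}, $z_{k+1}/w_k=1-i\epsilon_k+\mathcal O(\epsilon_k^3)$ and $w_{k+1}/w_k=1-i\epsilon_k-\epsilon_k^2+\mathcal O(\epsilon_k^4)$. Taking logarithms,
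\begin{equation}\label{e:exp}
\frac{z_{k+1}}{w_k}=\exp\Bigl(-i\epsilon_k+\frac{\epsilon_k^2}2+\mathcal O(\epsilon_k^3)\Bigr),\qquad
\frac{w_{k+1}}{w_k}=\exp\Bigl(-i\epsilon_k-\frac{\epsilon_k^2}2+\mathcal O(\epsilon_k^3)\Bigr).
\end{equation}
In particular $|w_k|$ is nonincreasing. Moreover, since $\sum_k\tau_k^2=\mathcal O(\tau_0)$,
\begin{equation}\label{e:crude}
e^{i\omega t_k}w_k\ \text{ and }\ e^{i\omega t_k}z_k\ \text{ equal }1+\mathcal O(\tau_0)\text{ and converge uniformly to a common limit.}
\end{equation}

\emph{Step 2: separating the larger trials from the orbit.} Fix $k$, put $\gamma:=\tau_k/\alpha$, and let $a_k\in\X$ have first component $0$ and second component $e^{-3i\omega\gamma/2}w_k$. Then $\|a_k\|\leq1$ and
\[
\ip{a_k}{\zeta}=\int_0^1|w_k|^2\,\ell(\zeta)\,d\omega,\qquad\ell(\zeta):=\re\bigl(e^{3i\omega\gamma/2}\zeta/w_k\bigr).
\]
Let $b_k$ be the supremum of $\ip{a_k}{\cdot}$ over the orbit $\{z_j,w_j:j\geq0\}$. We show that
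\begin{equation}\label{e:sep}
\tfrac12\leq b_k<\ip{a_k}{z_{k+1}(\gamma)}\leq\ip{a_k}{z_{k+1}(\tau)}\quad\text{for all }\tau\geq\gamma.
\end{equation}
The first inequality holds because $\ip{a_k}{w_k}=1+\mathcal O(\tau_0)$. By~\eqref{e:q},
\[
\ell(z_{k+1}(\tau))=\cos(3\omega\gamma/2)+\tau\omega\bigl(\sin(3\omega\gamma/2)+\mathcal O(\omega^2\gamma^2)\bigr),
\]
with an error term independent of $\tau$. For $\omega>0$ this is strictly increasing in $\tau$. This proves the last inequality in~\eqref{e:sep}, as well as $\ip{a_k}{z_{k+1}}<\ip{a_k}{z_{k+1}(\gamma)}$. At $\tau=\gamma$ it equals $1+\frac38\omega^2\gamma^2+\mathcal O(\omega^3\gamma^3)$. It therefore suffices to show that every other point $\zeta$ of the orbit satisfies
\[
\ip{a_k}{\zeta}\leq\int_0^1|w_k|^2\bigl(1+\tfrac14\omega^2\gamma^2\bigr)\,d\omega.
\]
There are three cases.
\begin{itemize}
\item Let $\zeta=w_j$ with $j>k$, or $\zeta=z_j$ with $j\geq k+2$. In the former case $|\zeta|\leq|w_k|$. In the latter, \eqref{e:exp} and $\tau_{j-1}\leq\tau_{j-2}\leq\gamma$ give $|\zeta|\leq|w_{j-2}|(1+\mathcal O(\omega^3\gamma^3))$. In both cases $\ell(\zeta)\leq1+\frac14\omega^2\gamma^2$.
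\item Let $\zeta\in\{w_j,z_j\}$ with $j\leq k$ and $u:=t_k-t_j<1$. No complete phase lies within the indices $j,\ldots,k-1$, so $\tau_l\leq\gamma$ for all $l\geq\max\{j-1,0\}$. By~\eqref{e:exp},
\[
\zeta/w_k=\exp\bigl(i\omega u+\omega^2\vartheta+\mathcal O(\omega^3\gamma^2(u+\gamma))\bigr)\quad\text{with }0\leq\vartheta\leq\gamma u/2+\gamma^2.
\]
Since $\cos t\leq e^{-t^2/2}$ on $[0,\pi/2]$, we obtain
\[
\ell(\zeta)\leq\exp\Bigl(\omega^2\Bigl[\tfrac12\gamma u+\gamma^2+\mathcal O(\gamma^2(u+\gamma))-\tfrac12\bigl(1-\mathcal O(\gamma^2)\bigr)\bigl(u+\tfrac32\gamma\bigr)^2\Bigr]\Bigr)\leq1,
\]
where the last step uses $\frac12(u+\frac32\gamma)^2\geq\frac32\gamma u+\frac98\gamma^2$.
\item Let $\zeta\in\{w_j,z_j\}$ with $u:=t_k-t_j\geq1$. By~\eqref{e:crude}, $\ip{a_k}{\zeta}=\frac{\sin u}{u}+\mathcal O(\tau_0)\leq\sin1+\mathcal O(\tau_0)$, whereas $\int_0^1|w_k|^2=1+\mathcal O(\tau_0)$.
\end{itemize}
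This proves~\eqref{e:sep}.

\emph{Step 3: the walls.} Let $\chi:\R\to\R$ be convex and $C^\infty$, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. With $\mu_k:=\ip{a_k}{z_{k+1}(\tau_k/\alpha)}-b_k>0$ and a constant $\kappa>0$, set
\[
\Phi(x):=\kappa\sum_{k\geq0}\mu_k\,\chi\Bigl(\frac{\ip{a_k}{x}-b_k}{\mu_k}\Bigr).
\]
By~\eqref{e:crude} and the Riemann--Lebesgue lemma, $a_k\rightharpoonup0$. As $\|a_k\|\leq1$ and $b_k\geq1/2$, only finitely many terms are nonzero on any given ball of radius $1/4$. So $\Phi$ is finite, convex and $C^\infty$. Both $\Phi$ and $\nabla\Phi$ vanish on $\ball(0,1/2)$ and on the orbit. Since $\Omega$ is injective, $0$ is the only zero of $B$.

We check by induction that backtracking reproduces the orbit. Suppose it has done so before iteration $k$. The value $\tau_k$ passes~\eqref{e:oldtest}, because $B=T$ on the orbit, $\|T\|=1$ and $\tau_k\leq\sigma$. Now let $\tau_k/\alpha\leq\tau\leq\bar\tau$ and $\zeta:=z_{k+1}(\tau)$. Every term of $\ip{\nabla\Phi(\zeta)}{\zeta}$ is nonnegative, and the $k$-th is at least $\kappa/2$ by~\eqref{e:sep}. Since $\|\zeta\|\leq\sqrt2(1+2\bar\tau)$, we can fix $\kappa$, independently of $k$ and $\tau$, so that $\|\nabla\Phi(\zeta)\|>6(\bar\tau+\sigma)$. By~\eqref{e:q}, $\|[\zeta]-[q_k]\|\leq6\tau$, and therefore
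\[
\tau\|B[\zeta]-B[q_k]\|\geq\tau\bigl(\|\nabla\Phi(\zeta)\|-6\tau\bigr)>6\sigma\tau\geq\sigma\|[\zeta]-[q_k]\|.
\]
So every grid value above $\tau_k$ is rejected, and backtracking selects $\tau_k$.

\emph{Step 4: conclusion.} By~\eqref{e:crude}, the $\mathbb C$-components of $z_k$ and $w_k$ equal $e^{-it_k}\zeta_\infty+o(1)$ for some $\zeta_\infty\neq0$. As $t_k\to\infty$ and $\tau_k\to0$, their cluster points form the whole circle of radius $|\zeta_\infty|$. This gives (i). For (ii), note that $T\bar z^N=(w^0-w^N)/t_N$. The $L^2$-components of $w^N$ tend weakly to zero, so $\liminf_N\|w^0-w^N\|\geq1$. Testing the gap at $-T\bar z^N/(2\|T\bar z^N\|)$ gives $\Gap(\bar z^N)\geq\frac12\|T\bar z^N\|$, and $t_N=\mathcal O(\log N)$.
\end{proof}

\begin{remark}[Finite dimensions]\label{r:fin}
Given $N$, keep the first $N$ terms of $\Phi$. Replace $\X$ by the span of the components of all points and operator values met in the first $N$ iterations. These iterations do not change. We obtain a finite-dimensional problem with $L=1$, $r=1/2$, $R=2$, $S=0$ and $\|B(z)\|\leq\|z\|+\kappa N$, on which backtracking has gap at least $c/\log N$ after $N$ iterations. Hence the constant in the $\mathcal O(1/N)$ rate of~\cite{ADTT} cannot be bounded in terms of $L$, $r$ and $R$. On the same problems, Corollary~\ref{c:rate} below gives gap at most $C/N$ for all large $N$.
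\end{remark}

\section{Propagation of smoothness from a solution}\label{s:prop}

Under Assumption~\ref{a:loc}, define the \emph{dissipation}
\[
d(z):=\ip{B(z)-B(z^*)}{z-z^*}\geq0.
\]
The next result says that $B$ can violate a Lipschitz inequality far from $z^*$ only where its dissipation is large. This is useful because the total dissipation along the run of a splitting method is bounded.

\begin{proposition}\label{p:rigid}
Suppose that Assumption~\ref{a:loc} holds. Let $\varrho\geq r$ and $\Lambda:=2L\varrho/r+\|S\|$. Let $z,z'\in\ball(z^*,\varrho)$ and $G:=\|B(z)-B(z')\|$. Then
\[
G\geq2\Lambda\|z-z'\|\quad\Longrightarrow\quad d(z)+d(z')\geq\frac G{64}\min\Bigl\{\frac G\Lambda,\,r\Bigr\}.
\]
\end{proposition}

\begin{proof}
Translate so that $z^*=0$, and put $F:=B-S-B(0)$. Then $F$ is monotone, $F(0)=0$, $d(z)=\ip{F(z)}{z}$, and $F$ is $L$-Lipschitz on $\ball(0,r)$. Let $t:=r/(2\varrho)\leq1/2$. The rescaled operator $\widetilde F(z):=F(tz)/t$ is $L$-Lipschitz on $\ball(0,\varrho)$. We bound $E(z):=\|F(z)-\widetilde F(z)\|$.

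Let $\|h\|\leq r/2$ and $x:=tz+h\in\ball(0,r)$. We have $z-x=(1-t)z-h$ and also $z-x=\bigl((1-t)x-h\bigr)/t$. Monotonicity between $z$ and $x$, and then between $x$ and $0$, gives
\[
(1-t)d(z)-\ip{F(z)}{h}\geq\ip{F(x)}{z-x}=\frac{1-t}{t}\ip{F(x)}{x}-\frac1t\ip{F(x)}{h}\geq-\frac1t\ip{F(x)}{h}.
\]
Since $\|F(x)/t-\widetilde F(z)\|\leq L\|h\|/t\leq\Lambda\|h\|$, it follows that
\[
d(z)\geq\ip{F(z)-\widetilde F(z)}{h}-\Lambda\|h\|^2.
\]
Choose $h$ in the direction of $F(z)-\widetilde F(z)$, with length $\frac12\min\{E(z)/\Lambda,r\}$. Then
\begin{equation}\label{e:excess}
d(z)\geq\tfrac14E(z)\min\{E(z)/\Lambda,\,r\}.
\end{equation}
Finally, $G\leq(L+\|S\|)\|z-z'\|+E(z)+E(z')$ and $L+\|S\|\leq\Lambda$. So if $G\geq2\Lambda\|z-z'\|$, one of $E(z),E(z')$ is at least $G/4$. Apply~\eqref{e:excess} at that point.
\end{proof}

\section{A new forward-reflected splitting algorithm with linesearch}\label{s:alg}

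Algorithm~\ref{alg} modifies forward-reflected-backward splitting in two ways. First, the last rejected trial contributes a short step. This resembles the null steps of bundle methods~\cite{BSS}, and it turns each forced decrease of the stepsize into dissipation. Second, the test is made against a length $\rho(\tau)$ that cannot drop abruptly or fall below a tolerance $s_k$. The update is written in the hybrid proximal extragradient form of Solodov and Svaiter~\cite{SS}.

\begin{algorithm}[ht]
\caption{Forward-reflected method with recycling linesearch (FRRL) for Problem~\ref{p:mi}}\label{alg}
Choose $w^0=z^0\in\dom A$ and $\tau_{-1}>0$, and set $\rho_{-1}:=0$\;
Choose tolerances $s_0\geq s_1\geq\cdots>0$\;
\For{$k=0,1,\ldots$}{
$\rhd$ \textbf{Step 1} (Linesearch). For $\tau=2\tau_{k-1},\,\tau_{k-1},\,\tau_{k-1}/2,\ldots$ compute
\begin{align*}
z(\tau)&:=J_{\tau A}\bigl(w^k-\tau B(z^k)\bigr),\\
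v(\tau)&:=\tau^{-1}\bigl(w^k-z(\tau)\bigr)+B(z(\tau))-B(z^k),\\
\rho(\tau)&:=\max\bigl\{\|w^k-z(\tau)\|,\ \rho_{k-1}/2,\ s_k\bigr\},
\end{align*}
and let $\tau_k$ be the first value satisfying
\begin{equation}\label{e:test}
\tau\|B(z(\tau))-B(z^k)\|\leq\rho(\tau)/4.
\end{equation}
Set $z^{k+1}:=z(\tau_k)$, $v^{k+1}:=v(\tau_k)$ and $\rho_k:=\rho(\tau_k)$\;
$\rhd$ \textbf{Step 2} (Recycling). If a trial was rejected, set
\[
\hat z^{k+1}:=z(2\tau_k),\quad\hat v^{k+1}:=v(2\tau_k),\quad G_k:=\|B(\hat z^{k+1})-B(z^k)\|,\quad\lambda_k:=\frac{\rho_k}{100\,G_k}.
\]
Otherwise set $\hat z^{k+1}:=z^{k+1}$, $\hat v^{k+1}:=v^{k+1}$ and $\lambda_k:=0$\;
$\rhd$ \textbf{Step 3} (Update). Set $w^{k+1}:=w^k-\tau_kv^{k+1}-\lambda_k\hat v^{k+1}$\;
}
\end{algorithm}

Every trial satisfies $v(\tau)\in(A+B)(z(\tau))$. We say that iteration $k$ \emph{backtracks} if it rejects a trial. In that case $\tau_k\leq\tau_{k-1}$, and otherwise $\tau_k=2\tau_{k-1}$.

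\begin{remark}
If $\lambda_k=0$, then $w^{k+1}=z^{k+1}-\tau_k(B(z^{k+1})-B(z^k))$, so the next trial points are exactly those of the forward-reflected-backward method~\cite{MT}. Step~2 uses only quantities already computed in Step~1.
\end{remark}

\subsection{Convergence analysis}

We begin with the basic properties of the linesearch.

\begin{lemma}\label{l:ls}
Step~1 terminates. For all $k$,
\[
\|\hat z^{k+1}-z^{k+1}\|\leq\rho_k,\qquad\lambda_k\|\hat v^{k+1}\|\leq\tfrac1{20}\rho_k,\qquad\|w^{k+1}-z^{k+1}\|\leq\tfrac3{10}\rho_k,\qquad\lambda_k\leq\tau_k.
\]
If iteration $k$ backtracks, then in addition
\begin{equation}\label{e:G}
G_k>\frac{\rho(2\tau_k)}{8\tau_k}\geq\frac{\rho_k}{8\tau_k},\qquad\|\hat v^{k+1}\|\leq5G_k,\qquad\|\hat z^{k+1}-z^k\|\leq2\rho(2\tau_k).
\end{equation}
\end{lemma}

\begin{proof}
The point $z(\tau)$ is the resolvent at $w^k$ of the maximally monotone operator $A(\cdot)+B(z^k)$, so it converges as $\tau\downarrow0$. By continuity of $B$ the left side of~\eqref{e:test} tends to $0$, while the right side is at least $s_k/4$. So Step~1 terminates.

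Suppose iteration $k$ backtracks. Put $p:=w^k-z^{k+1}$ and $q:=z^{k+1}-\hat z^{k+1}$. Monotonicity of $A$ at $z^{k+1}$ and $\hat z^{k+1}$ reads $\ip{p/\tau_k-(p+q)/(2\tau_k)}{q}\geq0$, that is, $\ip pq\geq\|q\|^2$. Hence $\|q\|\leq\|p\|\leq\rho_k$ and $\|p+q\|\geq\|p\|$, so $\rho(2\tau_k)\geq\rho_k$. The rejection of $2\tau_k$ now gives the first part of~\eqref{e:G}, and with it $\lambda_k\leq\tau_k$. Next, $\|\hat v^{k+1}\|\leq\rho(2\tau_k)/(2\tau_k)+G_k\leq5G_k$, whence $\lambda_k\|\hat v^{k+1}\|\leq\rho_k/20$.

In every iteration,
\begin{equation}\label{e:wz}
w^{k+1}-z^{k+1}=-\tau_k\bigl(B(z^{k+1})-B(z^k)\bigr)-\lambda_k\hat v^{k+1},
\end{equation}
which has norm at most $(\frac14+\frac1{20})\rho_k$. In particular $\|w^k-z^k\|\leq\rho_{k-1}/2\leq\rho(2\tau_k)$, which yields the last part of~\eqref{e:G}.
\end{proof}

For $\xi\in\Hi$, define the energy and the residual
\begin{align*}
\cV_k(\xi)&:=\|w^k-\xi\|^2+\tfrac14\rho_{k-1}^2,\\
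\cR_k(\xi)&:=\tau_k\ip{v^{k+1}}{z^{k+1}-\xi}+\lambda_k\ip{\hat v^{k+1}}{\hat z^{k+1}-\xi}.
\end{align*}

\begin{lemma}\label{l:energy}
For all $\xi\in\Hi$ and all $k$,
\begin{equation}\label{e:energy}
\cV_{k+1}(\xi)+2\cR_k(\xi)+\tfrac12\rho_k^2\leq\cV_k(\xi)+s_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $p:=w^k-z^{k+1}$ and $e:=\tau_k(B(z^{k+1})-B(z^k))$, so that $\tau_kv^{k+1}=p+e$. Let $\tilde w:=w^k-\tau_kv^{k+1}=z^{k+1}-e$. Expanding squares,
\begin{align*}
\|\tilde w-\xi\|^2&=\|w^k-\xi\|^2-2\tau_k\ip{v^{k+1}}{z^{k+1}-\xi}+\|e\|^2-\|p\|^2,\\
\|w^{k+1}-\xi\|^2&=\|\tilde w-\xi\|^2-2\lambda_k\ip{\hat v^{k+1}}{\hat z^{k+1}-\xi}-2\lambda_k\ip{\hat v^{k+1}}{\tilde w-\hat z^{k+1}}+\lambda_k^2\|\hat v^{k+1}\|^2.
\end{align*}
By~\eqref{e:test} and Lemma~\ref{l:ls}, $\|e\|\leq\rho_k/4$, $\|\tilde w-\hat z^{k+1}\|\leq5\rho_k/4$ and $\lambda_k\|\hat v^{k+1}\|\leq\rho_k/20$. As $\frac1{16}+\frac18+\frac1{400}\leq\frac14$, we get
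\[
\|w^{k+1}-\xi\|^2+2\cR_k(\xi)\leq\|w^k-\xi\|^2+\tfrac14\rho_k^2-\|p\|^2.
\]
It remains to use $\|p\|^2\geq\rho_k^2-\frac14\rho_{k-1}^2-s_k^2$.
\end{proof}

For the rest of the section, suppose that Assumption~\ref{a:loc} holds. Fix $D\geq r$ with
\[
D^2\geq\|z^0-z^*\|^2+\sum_ks_k^2,
\]
where the sum is over the iterations performed, and put
\[
\Lambda:=6LD/r+\|S\|,\qquad\cR_k:=\cR_k(z^*).
\]
Monotonicity of $A$ gives $\ip v{z-z^*}\geq d(z)$ whenever $v\in(A+B)(z)$. Thus
\begin{equation}\label{e:Rd}
\cR_k\geq\tau_kd(z^{k+1})+\lambda_kd(\hat z^{k+1})\geq0.
\end{equation}
Summing~\eqref{e:energy} at $\xi=z^*$ yields
\begin{equation}\label{e:sums}
\|w^k-z^*\|\leq D,\qquad\sum_k\cR_k\leq D^2/2,\qquad\sum_k\rho_k^2\leq2D^2.
\end{equation}
By Lemma~\ref{l:ls}, all points $z^k$ and $\hat z^k$ lie within $D+\frac{13}{10}\sqrt2D\leq3D$ of $z^*$. We can now show that backtracking to a small stepsize uses up part of the finite sum $\sum_k\cR_k$.

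\begin{proposition}\label{p:pay}
If iteration $k\geq1$ backtracks and $\tau_k\leq1/(32\Lambda)$, then
\[
\cR_{k-1}+\cR_k\geq c_0\,\rho_k\min\Bigl\{\frac{\rho_k}{\Lambda\tau_k},\,r\Bigr\}.
\]
\end{proposition}

\begin{proof}
By~\eqref{e:G}, $G_k>4\Lambda\rho(2\tau_k)\geq2\Lambda\|\hat z^{k+1}-z^k\|$. So Proposition~\ref{p:rigid} applies with $\varrho=3D$. Since $\lambda_k\leq\tau_k\leq\tau_{k-1}$, inequality~\eqref{e:Rd} gives
\[
\cR_{k-1}+\cR_k\geq\lambda_k\bigl(d(z^k)+d(\hat z^{k+1})\bigr)\geq\frac{\rho_k}{6400}\min\Bigl\{\frac{G_k}\Lambda,\,r\Bigr\}.
\]
Now use $G_k>\rho_k/(8\tau_k)$ and $8\cdot6400\leq1/c_0$.
\end{proof}

The convergence theorem does not require the stepsizes to be bounded away from zero.

\begin{theorem}\label{t:weak}
Suppose that Assumption~\ref{a:loc} holds, that $\sum_ks_k^2<\infty$ and that $\sum_ks_k=\infty$. Then the sequences $(z^k)$ and $(w^k)$ generated by Algorithm~\ref{alg} converge weakly to the same solution of Problem~\ref{p:mi}.
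\end{theorem}

\begin{proof}
By~\eqref{e:sums}, $\rho_k\to0$, and so $w^k-z^k\to0$. For each solution $\xi$ we have $\cR_k(\xi)\geq0$. By~\eqref{e:energy}, $\cV_k(\xi)+\sum_{l\geq k}s_l^2$ is then nonincreasing, so $\lim_k\|w^k-\xi\|$ exists. By Opial's lemma it suffices to show that every weak cluster point of $(w^k)$ is a solution.

\emph{Step 1: $\sum_k\tau_k=\infty$.} Suppose not. Proposition~\ref{p:rigid} with $z'=z^*$ shows that
\[
\|B(z)\|\leq\|B(z^*)\|+6\Lambda D+64\,d(z)/r\quad\text{for }z\in\ball(z^*,3D).
\]
Together with~\eqref{e:Rd}, \eqref{e:sums} and $\lambda_k\leq\tau_k\leq2\tau_{k-1}$, this makes $\tau_k\|B(z^{k+1})\|$, $\tau_k\|B(z^k)\|$ and $\lambda_k\|B(\hat z^{k+1})\|$ summable. By~\eqref{e:G} and~\eqref{e:wz}, $\|w^{k+1}-z^{k+1}\|$ is summable. By nonexpansiveness of the resolvent, so is $e_k:=\|w^{k+1}-J_{\tau_kA}(w^k)\|$.

Fix $j$, and define $\xi^j:=w^j$ and $\xi^{k+1}:=J_{\tau_kA}(\xi^k)$ for $k\geq j$. The vectors $a^{k+1}:=(\xi^k-\xi^{k+1})/\tau_k\in A(\xi^{k+1})$ satisfy $\ip{a^k-a^{k+1}}{a^{k+1}}\geq0$ for $k>j$, so their norms are nonincreasing. Hence $(\xi^k)$ has finite length and converges. Also $\|w^k-\xi^k\|\leq\sum_{l\geq j}e_l$. As $j$ is arbitrary, $(w^k)$ is a Cauchy sequence.

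Thus $(z^k)$ and $(\hat z^k)$ converge strongly, and by continuity of $B$ the numbers $G_k$ are bounded by some $G>0$. If iteration $k$ backtracks, then $\tau_k>s_k/(8G)$ by~\eqref{e:G}. Otherwise $\tau_k>\tau_{k-1}$. By induction, $\tau_k\geq s_k\min\{\tau_{-1}/s_0,1/(8G)\}$. This contradicts $\sum_ks_k=\infty$.

\emph{Step 2: large residuals last only a short time.} Fix $\varepsilon>0$. Call $l$ \emph{bad} if $\rho_l>\varepsilon\tau_l$, and \emph{good} otherwise. Since $\rho_l\to0$, all large bad $l$ satisfy $\tau_l\leq1/(32\Lambda)$. Suppose that $l$ is such an index and that iteration $l+1$ backtracks. Then $\tau_{l+1}\leq\tau_l$ and $\rho_{l+1}\geq\rho_l/2>\varepsilon\tau_l/2$, so Proposition~\ref{p:pay} gives
\[
\cR_l+\cR_{l+1}\geq c_\varepsilon\tau_l,\qquad c_\varepsilon:=\tfrac12c_0\varepsilon\min\{\varepsilon/(2\Lambda),r\}.
\]
Now let $j,\ldots,k$ be consecutive bad indices, with $j$ large. Cut this interval before every backtracking iteration. Within each piece the stepsizes double, so their sum is at most twice the last one. Therefore
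\begin{equation}\label{e:short}
\sum_{l=j}^k\tau_l\leq\frac2\varepsilon\sup_{l\geq j}\rho_l+\frac4{c_\varepsilon}\sum_{l\geq j}\cR_l=:\delta_j,\qquad\delta_j\to0.
\end{equation}
In view of Step~1, there are infinitely many good indices.

\emph{Step 3: cluster points.} For large $k$, let $j=j(k)\leq k$ be the largest index such that $j-1$ is good. Then $j(k)\to\infty$, the indices $j,\ldots,k-1$ are bad, and $\|v^j\|\leq\frac54\rho_{j-1}/\tau_{j-1}\leq2\varepsilon$. Monotonicity of $A+B$ gives $\cR_l(z^j)\geq-(\tau_l+\lambda_l)\,6D\|v^j\|\geq-24\varepsilon D\tau_l$. Summing~\eqref{e:energy} at $\xi=z^j$ and using~\eqref{e:short},
\[
\|w^k-z^j\|^2\leq\cV_j(z^j)+\sum_{l\geq j}s_l^2+48\varepsilon D\delta_j\longrightarrow0\quad\text{as }k\to\infty.
\]
Let $w^k\rightharpoonup\bar w$ along a subsequence. Then $z^{j(k)}\rightharpoonup\bar w$ along it as well. For $(\xi,\eta)\in\gra(A+B)$ we have
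\[
\ip{\eta}{\xi-z^j}\geq\ip{v^j}{\xi-z^j}\geq-2\varepsilon\bigl(\|\xi-z^*\|+3D\bigr).
\]
Passing to the limit, and then letting $\varepsilon\downarrow0$, gives $\ip{\eta}{\xi-\bar w}\geq0$. By maximal monotonicity, $0\in(A+B)(\bar w)$.
\end{proof}

\subsection{Ergodic convergence rates}

Individual stepsizes can be arbitrarily small. We show that, with suitable tolerances, at least half of them are of order $1/\Lambda$ or larger. Let $M$ be an upper bound for $\|B\|$ on $\ball(z^*,3D)$. We assume in this subsection that $M<\infty$, which is automatic in finite dimensions. Only $\log M$ will matter, and it will not affect the constant in the rate.

\begin{theorem}\label{t:steps}
Suppose that Assumption~\ref{a:loc} holds. Let $N\geq1$, $s:=s_{N-1}$, and
\[
J:=1+\log_2\max\Bigl\{1,\frac1{\Lambda\tau_{-1}},\frac{16M}{\Lambda s}\Bigr\},\qquad\theta:=\frac{c_0Ns^2}{8\Lambda D^2}.
\]
\begin{enumerate}[label=(\roman*)]
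\item The first $N$ iterations of Algorithm~\ref{alg} use at most $2N+1+\log_2\max\{1,16M\tau_{-1}/s\}$ evaluations of $B$, and at most as many resolvents.
\item If $Ns\geq4JD^2/(c_0r)$, then at least half of $\tau_0,\ldots,\tau_{N-1}$ are at least $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If iteration $k<N$ backtracks, then $\tau_k>s/(16M)$ by~\eqref{e:G}. Hence $\tau_k\geq\min\{\tau_{-1},s/(16M)\}$ for all $k<N$. Iteration $k$ makes $2+\log_2(\tau_{k-1}/\tau_k)$ trials, and the logarithms telescope.

(ii) Since $Ns^2\leq D^2$, we have $\theta\leq1/(32\Lambda)$. Cut $\{0,\ldots,N-1\}$ before every backtracking iteration. Within each piece the stepsizes double. A piece starting at $k$ contains no stepsize below $\theta$ if $\tau_k\geq\theta$, and otherwise contains at most
\[
n_k:=1+\log_2(\theta/\tau_k)\leq\min\{2\theta/\tau_k,\,J\}
\]
of them. In the latter case, if $k\geq1$, Proposition~\ref{p:pay} and $\rho_k\geq s$ give
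\[
\cR_{k-1}+\cR_k\geq c_0\min\Bigl\{\frac{s^2}{\Lambda\tau_k},\,sr\Bigr\}\geq n_k\,c_0\min\Bigl\{\frac{s^2}{2\Lambda\theta},\,\frac{sr}J\Bigr\}\geq n_k\frac{4D^2}N.
\]
By~\eqref{e:sums}, these $n_k$ sum to at most $N/4$. The piece starting at $0$ contributes at most $J\leq c_0Nsr/(4D^2)\leq N/4$.
\end{proof}

Define the ergodic sequence
\[
\bar z^N:=\frac{\sum_{k<N}(\tau_kz^{k+1}+\lambda_k\hat z^{k+1})}{\sum_{k<N}(\tau_k+\lambda_k)}.
\]
For Problem~\ref{p:mm}, combining~\eqref{e:gap}, \eqref{e:energy} and the conclusion of Theorem~\ref{t:steps}(ii) gives
\begin{equation}\label{e:rate}
\Gap(\bar z^N)\leq\frac{4R^2+\sum_{k<N}s_k^2}{N\theta}.
\end{equation}

\begin{corollary}\label{c:rate}
Suppose that Assumption~\ref{a:loc} holds for Problem~\ref{p:mm}, and let $R\geq\max\{r,\|z^0-z^*\|\}$.
\begin{enumerate}[label=(\roman*)]
\item Run $N$ iterations with $s_k=R/\sqrt N$, and take $D=\sqrt2R$. Then
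\[
\Gap(\bar z^N)\leq C\Bigl(L\frac Rr+\|S\|\Bigr)\frac{R^2}N\quad\text{whenever}\quad N\geq C\frac{R^2}{r^2}\log^2\Bigl(2+\frac M{\Lambda r}+\frac1{\Lambda\tau_{-1}}\Bigr).
\]
\item Let $s_k=1/(\sqrt{k+2}\,\log(k+2))$, a choice that uses no information on the problem. Then $(z^k)$ converges weakly to a saddle point and, for $D^2=R^2+\sum_{k\geq0}s_k^2$ and all large $N$,
\[
\Gap(\bar z^N)\leq C\Lambda D^4\,\frac{\log^2N}N.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $\theta=c_0/(16\Lambda)$. With $t:=r\sqrt N/R$, the hypothesis of Theorem~\ref{t:steps}(ii) reads $t\geq8J/c_0$. For $t\geq1$,
\[
J\leq5+\log_2t+\log_2\Bigl(2+\frac M{\Lambda r}+\frac1{\Lambda\tau_{-1}}\Bigr),
\]
so the hypothesis holds in the stated range of $N$. Apply~\eqref{e:rate}.

(ii) Theorem~\ref{t:weak} applies. Moreover $Ns_{N-1}$ is of order $\sqrt N/\log N$ and $J=\mathcal O(\log N)$, so~\eqref{e:rate} holds for large $N$. Finally, $Ns_{N-1}^2$ is of order $1/\log^2N$.
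\end{proof}

\section{Optimal complexity under smoothness near a solution}\label{s:opt}

We now show that neither the factor $R/r$ nor the initial phase can be avoided. For $0<r\leq R/4$, let $\mathcal F(L,r,R)$ be the class of instances of Problem~\ref{p:mm}, in any dimension, with $f=g=0$ and $z^0=0$, that satisfy Assumption~\ref{a:loc} with $S=0$ and $\|z^*\|\leq R$. An oracle call returns the value and gradient of $\phi$ at a point.

\begin{theorem}\label{t:opt}
For every $\varepsilon>0$, the least number $N\geq1$ of oracle calls with which a deterministic method can guarantee $\Gap\leq\varepsilon$ on $\mathcal F(L,r,R)$ is, up to absolute constant factors,
\[
\frac{R^2}{r^2}+\frac{LR^3}{r\varepsilon}.
\]
The lower bound already holds for functions with locally Lipschitz gradients in dimension $\mathcal O(N)$.
\end{theorem}

The theorem follows from the next two propositions. For the upper bound, the absence of $A$ allows a normalised method whose guarantee does not involve $M$.

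\begin{proposition}\label{p:upper}
For an instance in $\mathcal F(L,r,R)$, let $s:=R\sqrt{8/N}$ and, for $k<N$,
\begin{gather*}
u^k:=z^k-s\frac{B(z^k)}{\|B(z^k)\|},\qquad\alpha_k:=\frac s{\max\{\|B(z^k)\|,\|B(u^k)\|\}},\\
z^{k+1}:=z^k-\frac{\alpha_k}4\bigl(B(z^k)+3B(u^k)\bigr).
\end{gather*}
Return $z^k$ if $B(z^k)=0$, and otherwise return the average of the points $(z^k+3u^k)/4$ with weights $\alpha_k$. If $N\geq CR^2/r^2$, the output has gap at most $CLR^3/(rN)$.
\end{proposition}

\begin{proof}
A zero of $B$ is a saddle point, so assume that none is met. Put
\[
\cR_k(\xi):=\frac{\alpha_k}4\ip{B(z^k)}{z^k-\xi}+\frac{3\alpha_k}4\ip{B(u^k)}{u^k-\xi}.
\]
Since $\|z^{k+1}-z^k\|\leq s$,
\begin{equation}\label{e:norm}
\|z^{k+1}-\xi\|^2-\|z^k-\xi\|^2+2\cR_k(\xi)\leq s^2-\tfrac32\alpha_k\ip{B(u^k)}{z^k-u^k}\leq\tfrac52s^2.
\end{equation}
Hence $\|z^k-z^*\|^2\leq21R^2$, and all $z^k,u^k$ lie in $\ball(z^*,8R)$. We use Proposition~\ref{p:rigid} with $\varrho=8R$ and $\Lambda=16LR/r$. By the assumption on $N$, we may suppose that $r\geq4608s$.

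We claim that $\|z^k-z^*\|^2$ decreases by at least $s^2/4$ whenever $\alpha_k\leq c_0/\Lambda$. Let $G:=\|B(u^k)-B(z^k)\|$. If $G\leq s/(12\alpha_k)$, then
\[
\ip{B(u^k)}{z^k-u^k}\geq s\bigl(\|B(z^k)\|-G\bigr)\geq s\bigl(s/\alpha_k-2G\bigr)\geq\tfrac56s^2/\alpha_k,
\]
and the claim follows from the first inequality in~\eqref{e:norm}. Otherwise $G>s/(12\alpha_k)\geq2\Lambda\|u^k-z^k\|$, and Proposition~\ref{p:rigid} gives
\[
2\cR_k(z^*)\geq\frac{\alpha_kG}{128}\min\Bigl\{\frac G\Lambda,r\Bigr\}\geq\frac s{1536}\min\Bigl\{\frac s{12c_0},r\Bigr\}\geq3s^2.
\]
The claim again follows from~\eqref{e:norm}.Let $n$ be the number of indices with $\alpha_k>c_0/\Lambda$. Then $0\leq R^2-\frac14(N-n)s^2+\frac52ns^2$, so $n\geq N/22$ and $\sum_k\alpha_k\geq c_0N/(22\Lambda)$. By~\eqref{e:gap} and~\eqref{e:norm}, the gap is at most $12R^2/\sum_k\alpha_k$.
\end{proof}

The lower bound starts from the resisting oracle of Nemirovski and Yudin~\cite{NY}, smoothed locally as in~\cite{GN}. We add two ingredients. The hard function is covered, near its minimiser, by a smooth function that no query ever sees. A multiplier that ranges up to $R$, but is at most of order $r$ near the saddle point, then magnifies the error by $R/r$.

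\begin{proposition}\label{p:lower}
Consider a deterministic method that makes $N\geq1$ oracle calls on $\R^{577N+1}\times\R$. There is an instance in $\mathcal F(L,r,R)$ with locally Lipschitz gradient on which its output has gap at least $LR^3/(73728\,rN)$. If $N\leq R^2/(9216\,r^2)$, the gap can be made arbitrarily large.
\end{proposition}

\begin{proof}
Let $m:=576N$, $\delta:=R/\sqrt m$ and $\eta:=\delta/(8m)$. For orthonormal vectors $a_1,\ldots,a_m$ to be chosen, put $e:=m^{-1/2}\sum_ia_i$ and $x^*:=-Re$, and define
\begin{gather*}
F(x):=\frac\delta2+\max_i\bigl(\ip{a_i}x-i\eta\bigr),\qquad Q(x):=2\|x\|-4R,\\
P(x):=\max_i\ip{a_i}x-\frac1m\sum_i\ip{a_i}x.
\end{gather*}
The function $P$ is convex, nonnegative and $1$-Lipschitz, with $P(x^*)=0$. Its Moreau envelope $\widetilde P$ with parameter $\delta/4$ is nonnegative and satisfies $P-\delta/8\leq\widetilde P\leq P$. Let $h_0:=\max\{F,\widetilde P,Q\}$, which is $2$-Lipschitz. Since
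\[
-\frac\delta8\leq F(x)-P(x)-\delta\Bigl(\frac12+\frac{\ip ex}R\Bigr)\leq0,
\]
we have the following.
\begin{enumerate}[label=(\alph*)]
\item On $\ball(x^*,R/3)$, we have $F\leq P-\delta/6\leq\widetilde P$ and $Q<0$. So $h_0=\widetilde P$ there.
\item If $\ip ex\geq-R/3$, then $F(x)\geq P(x)$. If $\|x\|\geq5R$, then $Q(x)\geq\|x\|\geq P(x)$. In either case $h_0(x)=\max\{F(x),Q(x)\}$.
\end{enumerate}
Let $h$ be the Moreau envelope of $h_0$ with parameter $\eta/8$. Then $h\geq\max\{0,h_0-\eta/4\}$, $h(x^*)=0$, and $h(x)$ depends only on the restriction of $h_0$ to $\ball(x,\eta/4)$. By (a), $\nabla h$ is $(4/\delta)$-Lipschitz on $\ball(x^*,R/4)$. Set
\[
\psi:=\frac{L\delta}{32r}\,h,\qquad\phi(x,y):=\frac{\bigl(\psi(x)+L(y+r)\bigr)_+^2-L^2(y+r)^2}{2L}.
\]

\emph{The instance belongs to the class.} The function $\phi$ is convex in $x$, and
\[
\nabla_x\phi=\bigl(\psi(x)/L+y+r\bigr)_+\nabla\psi(x),\qquad\partial_y\phi=\max\{\psi(x),-L(y+r)\}.
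\]
So $\phi$ is concave in $y$, its gradient is locally Lipschitz, and $z^*:=(x^*,0)$ is a saddle point of norm $R$. On $\ball(z^*,r)$, the gradient $\nabla\psi$ is $L/(8r)$-Lipschitz, $\|\nabla\psi\|\leq L/8$, $0\leq\psi\leq Lr/16$ and $\partial_y\phi=\psi$. The factor $\psi/L+y+r$ lies in $[0,3r]$ and is $2$-Lipschitz there. Thus $B$ has Lipschitz constant at most $\frac38L+\frac28L+\frac18L\leq L$ on that ball.

\emph{The resisting oracle.} Let $x_k$ be the $x$-part of the $k$-th query, and suppose that it is orthogonal to $a_k,\ldots,a_m$. If $\|x_k\|\leq6R$, then $|\ip e{x_k}|\leq6R\sqrt{N/m}=R/4$. So, whatever the norm of $x_k$, statement (b) applies throughout $\ball(x_k,\eta/2)$. On that ball, the terms of $F$ with $i>k$ do not exceed the term with $i=k$. Hence the answer to the $k$-th query depends only on $a_1,\ldots,a_k$. We may therefore choose $a_k$ after seeing $x_k$, orthogonal to $x_1,\ldots,x_k$ and $a_1,\ldots,a_{k-1}$. Once the output $(\bar x,\bar y)$ is known, we choose the remaining $a_i$ orthogonal to all queries and to $\bar x$. The dimension $m+N+1$ suffices.

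Now $h(\bar x)\geq\delta/2-m\eta-\eta/4\geq\delta/4$. Since $(x^*,R)\in\ball(0,2R)$ and $\phi(x^*,\bar y)\leq0$,
\[
\Gap(\bar x,\bar y)\geq\phi(\bar x,R)\geq R\,\psi(\bar x)\geq\frac{LR\delta^2}{128\,r}=\frac{LR^3}{73728\,rN}.
\]

Finally, suppose $N\leq R^2/(9216r^2)$, that is, $\delta\geq4r$. Replace $\widetilde P$ by $0$, and let $\psi$ be any positive multiple of $h$. Statement (b) and the resisting oracle are unaffected. On $\ball(x^*,r+\eta/2)$ we have $F\leq r+\eta/2-\delta/2\leq0$ and $Q<0$, so $B=0$ on $\ball(z^*,r)$. The gap is at least $R\psi(\bar x)$, which is as large as we wish.
\end{proof}

\section{Composite inclusions and distributed min-max problems}\label{s:dist}

We return to the setting of~\cite{ADTT}, now in arbitrary real Hilbert spaces. Consider
\begin{equation}\label{e:comp}
0\in(A_0+B_0)(z)+K^*A_1(Kz),
\end{equation}
where $A_0,A_1$ are maximally monotone, $B_0$ is monotone and continuous on the whole space, and $K$ is bounded and linear. Its primal-dual solutions $(z,u)$ are the solutions of Problem~\ref{p:mi} with
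\begin{equation}\label{e:pd}
A:=A_0\times A_1^{-1},\qquad S(z,u):=(K^*u,-Kz),\qquad B(z,u):=(B_0(z),0)+S(z,u).
\end{equation}

\begin{theorem}\label{t:pd}
Suppose that $B_0$ is $L$-Lipschitz on $\ball(z^*,r)$ for some solution $z^*$ of~\eqref{e:comp}. Then Algorithm~\ref{alg} applied to~\eqref{e:pd}, with tolerances as in Theorem~\ref{t:weak}, converges weakly to a primal-dual solution. When~\eqref{e:pd} is the optimality system of a min-max problem, Corollary~\ref{c:rate} holds with $\|S\|=\|K\|$ and with $R$ a bound on the primal-dual distance.
\end{theorem}

\begin{proof}
The operator $S$ is skew-adjoint with norm $\|K\|$. Choose $u^*\in A_1(Kz^*)$ with $-K^*u^*\in(A_0+B_0)(z^*)$. Then $B-S$ is $L$-Lipschitz on $\ball((z^*,u^*),r)$, so Assumption~\ref{a:loc} holds.
\end{proof}

For a network of agents holding $\Psi_i=f_i+\phi_i-g_i$, let $K_1,K_2$ be the incidence matrices of the connected graphs over which the two variables are exchanged. The relevant min-max problem has the Lagrangian
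\[
\sum_{i=1}^n\Psi_i(x_i,y_i)+\ip{u_1}{K_1\mathbf x}-\ip{u_2}{K_2\mathbf y},
\]
minimised over $(\mathbf x,u_2)$ and maximised over $(\mathbf y,u_1)$. Its optimality system has the form~\eqref{e:pd}. At test points in consensus, the expression defining its gap is the consensus-penalised gap of~\cite{ADTT}. If each dual variable is stored at both ends of its edge, a trial of Algorithm~\ref{alg} costs one exchange between neighbours and a fixed number of global scalar sums. By Theorem~\ref{t:steps}(i), there are asymptotically at most two trials per iteration. The agents need not know $\|K\|$.

\begin{example}[Constrained Poisson regression]
Let $\phi_i(x,y)=\ell_i(x)+\ip y{C_ix-d_i}$, where $\ell_i(x)=\sum_j\bigl(\exp\ip{a_{ij}}x-b_{ij}\ip{a_{ij}}x\bigr)$ and $\|a_{ij}\|\leq a$. The bilinear terms can be included in $S$. Then Assumption~\ref{a:loc} holds with $r=\min\{1/a,R\}$ and $L=e\max_i\|\nabla^2\ell_i(x^*)\|$. For fixed data, $\log M=\mathcal O(R)$ as $R\to\infty$. Both the rate and the initial phase in Corollary~\ref{c:rate}(i) are therefore polynomial in $R$, whereas the Lipschitz modulus on $\ball(z^*,R)$ grows exponentially.
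\end{example}

\section{Concluding remarks}\label{s:end}

Local Lipschitz continuity is not enough for classical backtracking in Hilbert space, but Lipschitz continuity near a single solution is enough for a linesearch that reuses a rejected trial. In the worst case, a modulus $L$ on a ball of radius $r$ is worth as much as a global modulus $LR/r$, after an initial phase of order $R^2/r^2$ steps.

Several questions remain. Proposition~\ref{p:rigid} uses monotonicity on a full ball around the solution. It does not cover operators that are monotone only on $\dom A$ when the solution lies on the boundary of that set, a case allowed in the finite-dimensional theory of~\cite{ADTT}. We do not know whether the dependence on $\log M$ in the initial phase can be removed for general $A$. Our lower bound is proved for deterministic methods only. Finally, as in~\cite{ADTT}, the distributed implementation uses global scalar sums.

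\end{document}
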